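# An Exact Criterion for Closed-Form Sensitivities of Expansive Probabilistic Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensitivity of a probabilistic loop is the derivative of an expected value with respect to a symbolic parameter, viewed as a function of the iteration count. For polynomial loops with finite-valued guards, Moosbrugger, Müllner and Kovács gave conditions on variable dependencies under which this function has a computable closed form. We replace their conditions by a strictly weaker one, which is decidable in polynomial space and still yields the closed form. For *expansive* loops we prove that the new condition is also necessary. Roughly, these are loops whose non-zero coefficients can be made at least 1, whose random draws have positive and fast-growing moments, and whose parameter-dependent terms can be switched off. Their non-linear dependencies are unrestricted. Finally, we consider loops whose only randomness is choice with rational probabilities and whose coefficients are the parameter or elements of a semiring $S\subseteq\mathbb Q$. Existence of a closed form is then PSPACE-complete if every non-zero element of $S$ is at least 1, and undecidable otherwise.

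## 1 Introduction

Probabilistic loops describe stochastic processes whose rates and weights are often known only approximately. The effect of such a parameter $p$ on a quantity $f$ after $n$ iterations is measured by the sensitivity $\partial_p\mathbb E(f_n)$. A closed form for this sequence gives the effect for all $n$ at once.

Closed forms are computable for loops with finite-valued guards and no non-linear cyclic dependencies [2]. Moosbrugger, Müllner and Kovács [1] showed that, for sensitivities, non-linear cycles are harmless if they neither depend on $p$ nor get multiplied by anything that does. This is also the method presented in the recent account of the Polar analyzer [3], and we know of no stronger guarantee. Their conditions are sufficient only. When they fail, one does not learn whether a closed form exists.

```
(a)  w, x, y = 2, 1, 1            (b)  w, x, y = 2, 1, 1
     while true:                       while true:
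       w = w*w + 1                       w = w*w + 1
       c = Bernoulli(1/2)                c = Bernoulli(1/2)
       if c == 1: y = y + p              if c == 1: y = y + p
       else: x = x*y; y = 1              else: x = x*y
```

**Fig. 1.** Two loops with the same variable dependencies. The sensitivity of $w+x$ with respect to $p$ has a closed form in (a) and has none in (b).

In both loops of Fig. 1, the variable $x$ depends on $p$ and depends non-linearly on itself. The theorem of [1] applies to neither, and no condition on the dependency graph can separate them.

*We give a decidable criterion that includes the conditions of [1] and, on expansive loops, holds exactly when a closed form exists.*

**Our approach.** We first split each variable into a part that is free of $p$ and a remainder. We then ask two questions about each variable at each abstract program state. The first concerns the past: may the variable hold infinitely many different values here? The second concerns the future: can this value enter the output with arbitrarily high degree? If both answers are yes, we call the pair of state and variable *critical*.

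Without critical pairs, we can record some variables in a finite state and bound the degrees of the others. This gives a finite linear system. In an expansive loop, a critical pair forces superexponential growth and so rules out a closed form.

**Our contributions.** All results concern the polynomial loops with finite-valued guards of Section 2.1.

- We give an algorithm that computes the sensitivity of any polynomial in the program variables when nothing is critical. This condition is strictly weaker than the hypotheses of [1, Theorem 2] (Section 3.3, Theorem 1).
- We prove that the condition is necessary for expansive loops, and that deciding it is PSPACE-complete (Section 3.4, Theorem 1).
- For loops whose only randomness is choice with rational probabilities, we determine the coefficient semirings $S\subseteq\mathbb Q$ for which existence of a closed form is decidable (Section 4, Theorem 2).

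## 2 Preliminaries

Let $\mathbf p$ be the tuple of symbolic parameters, $p$ one of them, and $\mathbb K=\mathbb Q(\mathbf p)$. The bracket $[C]$ is 1 if $C$ holds and 0 otherwise.

### 2.1 Probabilistic Loops

A loop has the form `Init; while true: Body`, where `Init` and `Body` are sequences of statements. Its *control variables* have finite domains and fixed starting values. Its *data variables* are real and start at 0. There are three kinds of statements.

1. A *control assignment* resamples one control variable. The probabilities lie in $\mathbb K$ and are determined by the current valuation $q$ of the control variables.
2. A *draw* $x:=\mathit{Dist}$ gives a data variable a fresh independent sample. The distribution has computable moments $\mu_k\in\mathbb K$.
3. A *data assignment* has the form $x:=\sum_j\gamma_jm_j$. In each *term* $\gamma_jm_j$, the factor $m_j$ is a monomial in data variables. The *coefficient* $\gamma_j$ is an expression in parameters and control variables, with values $\gamma_j(q)\in\mathbb K$.

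The parameters range over a non-empty open set on which all distributions are defined. For a polynomial $f$ in the variables, $f_n$ is its value after $n$ iterations, and $\mathbb E(f_n)\in\mathbb K$.

The normalized loops of [1,2] translate directly into this form. A choice $x:=e_1\,\{r\}\,e_2$ becomes $c:=\mathrm{Bernoulli}(r)$ followed by $x:=[c=1]e_1+[c=0]e_2$. A guarded assignment becomes $x:=[C]e_1+[\neg C]e_2$. A guard that mentions parameters has finitely many possible truth tables, and we fix one. Real algebraic constants can be allowed in parts 1 and 2 of Theorem 1 without changing the proofs.

For complexity statements, domains are listed explicitly and monomials are written as products. Coefficients and probabilities are arithmetic formulas, which may contain brackets. Testing whether one of their values equals 0 or 1 then takes polynomial space.

### 2.2 C-finite Sequences

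A sequence $(s_n)$ over a field is *C-finite* if $s_{n+\ell}=\sum_{i<\ell}c_is_{n+i}$ for all $n$, with constants $c_i$. We allow $c_0=0$. In characteristic zero, these are exactly the sequences that equal an exponential polynomial $\sum_jP_j(n)\lambda_j^n$ for large $n$. This expression is computable from a linear system of recurrences [11]. By *has a closed form* we always mean *is C-finite*.

C-finiteness says that the shifts of a sequence are linearly dependent, so it is unaffected by extending the field.

**Lemma 1 (Exponential Bound).** *Let $s_n\in\mathbb Q[\mathbf p]$ be C-finite over $\mathbb K$. For every bounded set of complex parameter values there is a $C\ge1$ with $|s_n|\le C^{n+1}$ on that set for all $n$.*

*Proof.* Clear denominators to get $b_\ell s_{n+\ell}=\sum_{i<\ell}b_is_{n+i}$ with polynomials $b_i$ and $b_\ell\neq0$. Take $N>\deg b_\ell$ and consider the torus $|p_j|=T^{N^j}$. On it, the moduli of distinct monomials of $b_\ell$ are distinct powers of $T$. For large $T$ one monomial dominates, so $b_\ell$ has no zero on the torus. The recurrence then gives the bound on the torus. The maximum principle extends it to the enclosed polydisc, which contains the given set when $T$ is large. ∎

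### 2.3 Sensitivity Analysis using Dependencies

We restate the notions of [1] for our syntax.

**Definition 1 (Taint).** A control variable is *$p$-dependent* if one of its assignments mentions $p$ or a $p$-dependent control variable. A term or draw is *tainted* if its coefficient or distribution mentions $p$ or such a control variable. A data variable is *$p$-dependent* if one of its assignments contains a tainted term, a tainted draw or a $p$-dependent data variable. In each case we take the least such set.

For data variables, write $x\to y$ if an assignment to $x$ in the body has a term $\gamma\,y\,m$. This link is *non-linear* if some such term has $m\ne1$. It is *$p$-influenced* if some such term is tainted or has a $p$-dependent variable in $m$. A variable is *defective* if it lies on a closed chain of links containing a non-linear link.

Theorem 2 of [1] assumes finite-valued guards and the following two conditions.

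- **(D1)** No defective variable is $p$-dependent.
- **(D2)** No chain of links that ends in a defective variable contains a $p$-influenced link.

It concludes that the algorithm of [1] terminates with a closed form for $\partial_p\mathbb E(M_n)$, for every *descendant* $M$ of a variable. The descendants of a variable are the monomials obtained from it by repeatedly expanding $\mathbb E(M_{n+1})$ into expectations of monomials at time $n$. The conditions in [1] also constrain links through control variables, and omitting these only enlarges the class.

**Remark 1.** Our syntax builds in two conventions that this theorem needs.

First, guard variables are computed from finite-valued variables. If $x$ and $y$ are counters whose difference is 0 or 1, then `c = x-y; if c == 1: z = p*z` makes the algorithm of [1] request every monomial $x^kz$.

Second, the value kept when a guard fails counts as a term. Otherwise the body `w = w*w+1; x = w; c = Bernoulli(p); if c == 1: x = 0` would be accepted, although the sensitivity of $x$ is $-w_n$.

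## 3 Sensitivity Analysis

Fix a loop, a polynomial $f$ and the parameter $p$. We append $o:=f$ to both `Init` and `Body`, where $o$ is a fresh data variable. From now on these two statements are part of the loop. Let $\Delta\ge2$ bound the degrees of all terms.

### 3.1 Isolating the Parameter

In Fig. 1 the value $w+x$ grows doubly exponentially, but only because of a summand that is free of $p$. The method of [1] discards $p$-independent monomials from the recurrences. We carry out a similar separation inside every variable.

**Definition 2 (Split Loop).** The *split loop* keeps the control assignments and has two data variables $x^\circ,x^\bullet$ for each data variable $x$.

- An untainted draw becomes $x^\bullet:=0;\ x^\circ:=\mathit{Dist}$.
- A tainted draw becomes $x^\bullet:=\mathit{Dist};\ x^\circ:=0$.
- An assignment $x:=F(\mathbf x)$, whose untainted terms sum to $F_0$, becomes
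$$x^\bullet:=F(\mathbf x^\circ+\mathbf x^\bullet)-F_0(\mathbf x^\circ);\qquad x^\circ:=F_0(\mathbf x^\circ).$$

The right-hand side for $x^\bullet$ is written without subtraction. Each term $\gamma y_1\cdots y_k$ is expanded into $2^k$ terms with coefficient $\gamma$, and $\gamma y_1^\circ\cdots y_k^\circ$ is omitted if the term is untainted.

Put $g_n=\mathbb E(o^\bullet_n)$.

**Lemma 2 (Splitting).** *For all $n$, we have $\partial_p\mathbb E(f_n)=\partial_pg_n$.*

*Proof.* Each pair of new statements preserves $x=x^\circ+x^\bullet$. The statements for the variables $x^\circ$ and for the $p$-independent control variables mention neither $p$ nor any other variable. They form a loop in which $p$ does not occur, so $\partial_p\mathbb E(o_n^\circ)=0$. ∎

### 3.2 Critical Vertices

We now work in the split loop and abstract values to the *types* $0$, $1$ and $\top$. The elements $0,1\in\mathbb K$ have types $0,1$. All other elements of $\mathbb K$, and all draws, have type $\top$.

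Type 0 is neutral for addition and absorbing for multiplication, and type 1 is neutral for multiplication. All remaining sums and products are $\top$. When assignments are evaluated by these rules, a variable of type 0 or 1 has that value.

**Definition 3 (Mode).** A *mode* consists of a program location, a control valuation and a type for each data variable. A *step* $s\to s'$ executes one statement with an outcome of non-zero probability. A *path* is a sequence of steps. We consider only modes reachable from the initial one. A *head mode* is a mode at the start of the body. A data variable or term is *active* in a mode if its type is not 0.

**Definition 4 (Flow Graph).** The vertices are the pairs $(s,y)$ with $y$ active in $s$. A step $s\to s'$ contributes the following edges.

- If the step does not assign $y$, there is a *copying* edge $(s,y)\to(s',y)$.
- If the step assigns $x$ and has an active term $\gamma\,y\,m$, there is an edge $(s,y)\to(s',x)$. It is *copying* if this is the only active term and $\gamma m$ has type 1. Otherwise it is *growing*.

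If the step draws $x$, then $(s',x)$ is a *draw vertex*.

A copying edge transfers a value unchanged. The flow graph answers our question about the past. For the future, let $\pi$ be a path from $s$ to a head mode. Execute $\pi$ symbolically, with the variables active in $s$ as indeterminates and the other data variables set to 0. Replace every non-zero coefficient and every draw by 1, and let $P_\pi$ be the final value of $o^\bullet$. This polynomial has coefficients in $\mathbb N$, and nothing cancels in its computation.

**Definition 5 (Critical Vertex).** A vertex is *large* if it is reachable, in zero or more edges, from a draw vertex or from a cycle containing a growing edge. Otherwise it is *small*. A vertex $(s,y)$ is *amplified* if $\deg_yP_\pi$ is unbounded over the paths $\pi$ from $s$ to head modes. A vertex is *critical* if it is both large and amplified.

**Example 1.** Take $f=w+x$ in Fig. 1. In both loops $w^\bullet$ is never active. Repeating the first branch executes $y^\bullet:=y^\bullet+p$ on a cycle, which makes $y^\bullet$ large.

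In (a), each value of $y$ is multiplied into $x$ at most once. Every $P_\pi$ has degree at most 2, so no vertex is critical. In (b), taking the second branch $k$ times gives degree $k$ in $y^\bullet$, so there is a critical vertex.

**Lemma 3 (Small Vertices).** *For each small vertex $(s,y)$, the values that $y$ can hold in mode $s$ form a finite subset of $\mathbb K$.*

*Proof.* Predecessors of small vertices are small, and draw vertices are not small. We use induction over the strongly connected components of small vertices, in topological order.

Consider a step that arrives at a vertex $v$ of a component $K$. If the step contributes an edge from $K$ to $v$, that edge lies on a cycle and is therefore copying. The value at $v$ is then one that was already held in $K$. Otherwise the value at $v$ is one of finitely many fixed polynomials over $\mathbb K$, evaluated at values from earlier components. This second case produces only finitely many values, and the first produces no new ones. ∎

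**Lemma 4 (Amplified Vertices).** *If $(s,y)$ is amplified, there are a constant $L$ and paths $\pi_k$ from $s$ to head modes such that $|\pi_k|\le Lk$ and $\deg_yP_{\pi_k}\ge k$ for all $k\ge1$. Whether a vertex is amplified can be decided in polynomial space.*

*Proof.* During symbolic execution from $s$, let $d(z)$ be the degree in $y$ of the value of $z$, with $d(z)=0$ for inactive $z$. Put $D=\{z:d(z)>0\}$. A data assignment sets $d(x)$ to the maximum, over its active terms, of the sum of $d$ over the factors. A draw sets $d(x)=0$. Hence the step and the old set $D$ determine the new one.

Form a finite graph with nodes $(s',D,z)$, where $z\in D$. Its edges are those of the flow graph, with $D$ updated accordingly. Call an edge from $z$ to $x$ *doubling* if the step assigns $x$ and has an active term $\gamma\,z\,m$ in which $m$ contains a variable of $D$. The degree $d$ never decreases along an edge, and it increases by at least 1 along a doubling edge.

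A *witness* is a walk from $(s,\{y\},y)$ to a node $(s',D,o^\bullet)$, with $s'$ a head mode, that contains a closed subwalk with a doubling edge. Repeating this subwalk $k$ times gives the required path $\pi_k$.

Suppose there is no witness, and let $\deg_yP_\pi>0$. Trace $o^\bullet$ backwards along $\pi$. Whenever the traced variable is assigned, choose a term attaining the maximum, and continue with a factor of largest degree in that term. This gives a walk starting at $(s,\{y\},y)$. Along it, $d$ is unchanged on non-doubling edges and grows by a factor of at most $\Delta$ on doubling edges. No doubling edge occurs twice. Thus $\deg_yP_\pi\le\Delta^{e}$, where $e$ is the number of edges of the graph.

So $(s,y)$ is amplified exactly when a witness exists. Nodes have polynomial size, and the terms of the split loop can be enumerated one at a time. A witness can therefore be guessed edge by edge in polynomial space, and Savitch's theorem applies. ∎

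### 3.3 Sensitivity Analysis without Critical Vertices

A *refined mode* is a mode together with the values of its small variables. By Lemma 3, only finitely many refined modes are reachable. Small vertices have only small predecessors, so a refined mode and a step determine the next refined mode.

Let $r$ be a refined mode and $m$ a monomial in the variables that are large in it. Define
$$e_t(r,m)=\mathbb E\big([\text{the refined mode is }r]\cdot m\big),$$
evaluated after $t$ statements. Initially $e_0(r,m)=1$ if $r$ is the initial refined mode and $m=1$, and $e_0(r,m)=0$ otherwise.

For a step $r'\to r$, rewrite $m$ as follows. If the step is a data assignment, substitute its right-hand side for the assigned variable. If it draws $x$, replace the power $x^k$ by $\mu_k$. Then insert the values that $r'$ gives to the control variables, the inactive variables and the small variables.

The result is a polynomial $\sum_{m'}\beta_{r',m'}m'$ in the variables that are large in $r'$. Control outcomes depend only on the control valuation, and draws are independent of the past. Hence
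$$e_{t+1}(r,m)=\sum_{r'\to r}\Pr(r'\to r)\sum_{m'}\beta_{r',m'}\,e_t(r',m').\tag{1}$$

**Algorithm 1 (Sensitivities via Refined Modes).**

1. Build the split loop and its flow graph. If there is a critical vertex, report it and stop.
2. Enumerate the reachable refined modes by forward search.
3. For each refined head mode $r$, put $(r,1)$ on a worklist. Add $(r,o^\bullet)$ if $o^\bullet$ is large in $r$.
4. While the worklist is non-empty, remove a pair and record its equation (1). Add all previously unseen pairs from the right-hand side.
5. Use the equations to write $g_n=\mathbf u^{\mathsf T}\mathbf y_n$ with $\mathbf y_{n+1}=A\mathbf y_n$. Solve this system together with
$$\partial_p\mathbf y_{n+1}=(\partial_pA)\mathbf y_n+A\,\partial_p\mathbf y_n,$$
and return $\partial_p g_n=(\partial_p\mathbf u)^{\mathsf T}\mathbf y_n+\mathbf u^{\mathsf T}\partial_p\mathbf y_n$.

In step 5, $\mathbf y_n$ collects the recorded quantities $e_t(r,m)$ at the end of iteration $n$. The matrix $A$ is the matrix of (1) raised to the length of the split body. A refined head mode $r$ contributes $e_t(r,o^\bullet)$ to $g_n$ if $o^\bullet$ is large in $r$. Otherwise it contributes $e_t(r,1)$ times the known value of $o^\bullet$. The differentiated equations are sensitivity recurrences in the sense of [1].

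**Example 2.** Fig. 1(a) violates both (D1) and (D2). Its sensitivity can be checked by hand from
$$\mathbb E(x_{n+1})=\tfrac12\mathbb E(x_n)+\tfrac12\mathbb E(x_ny_n),\qquad \mathbb E(x_{n+1}y_{n+1})=\tfrac p2\mathbb E(x_n)+\mathbb E(x_ny_n).$$
With $R=\sqrt{1+4p}$, we obtain
$$\partial_p\mathbb E(w_n+x_n)=\partial_p\left(\frac{R+1}{2R}\Big(\frac{3+R}4\Big)^n+\frac{R-1}{2R}\Big(\frac{3-R}4\Big)^n\right).$$

**Example 3.** Start from $(x,y)=(p,0)$ and iterate $(x,y):=(y+xy,\,2x)$, with $f=x$. The algorithm of [1] diverges, because the recurrence for $x^ay^b$ contains $x^{a+b}y^a$. The terms arising from $xy$ are never active, however. No vertex is amplified, and Algorithm 1 succeeds.

### 3.4 Sensitivity Analysis for Expansive Loops

A critical vertex is harmless if its contribution cancels or is damped. We now define a class of loops in which neither can happen.

A term is *off at* $r\in\mathbb R$ if the following holds for every sequence of control outcomes leading to its statement: substituting $p=r$ makes either the probability of the sequence or the value of the coefficient identically zero. A draw is *off at* $r$ if this substitution makes all $\mu_k$ with $k\ge1$ zero. A parameter $a\ne p$ is a *tag* if, for some $r_a$, it occurs only in coefficients of terms that are off at $r_a$.

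**Definition 6 (Expansive Loop).** A loop is *expansive* if it satisfies both of the following conditions.

- **(E1)** All coefficient values, probabilities and moments are polynomials in the parameters. At some real point $\theta$:
  - every coefficient value other than the constants 0 and 1 exceeds 1;
  - every non-zero probability is positive;
  - every draw has positive moments with $\mu_k^{1/k}\to\infty$.
- **(E2)** Every tainted draw is off at 0. Every tainted term is off at 0 or has a tag as a factor of its coefficient.

The growth condition on moments holds for distributions on $[0,\infty)$ with unbounded support, and for non-degenerate normal distributions with positive mean. Finitely supported distributions are expressed by control variables. The definition places no restriction on degrees or dependency cycles.

**Example 4.** Suppose that $f$ is a sum of monomials in data variables, and that all draws are parameter-free and of the kinds just listed. The following loops are expansive.

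- (i) Loops with rational probabilities whose right-hand sides are polynomials in data variables and parameters, with all non-zero numerical coefficients at least 1. Take $\theta=(2,\dots,2)$. Both loops of Fig. 1 are of this kind.
- (ii) Parameter-free loops as in (i), with some terms multiplied by control variables sampled from $\mathrm{Bernoulli}(p)$. Take $p=1/2$.
- (iii) Loops with $p$-independent guards in which every choice has rational probabilities or the form $e_1\,\{p\}\,e_2$, and every monomial of every right-hand side has its own symbolic coefficient, possibly times a power of $p$. Take $p=1/2$ and large coefficients. The terms of $e_1$ are off at 0. The terms of $e_2$ are off at 1, and their symbolic coefficients are tags.

**Theorem 1 (Closed-Form Sensitivities).** *Consider a loop as in Section 2.1, a polynomial $f$ and a parameter $p$.*

1. *If there is no critical vertex, then Algorithm 1 terminates with a closed form for $\partial_p\mathbb E(f_n)$.*
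2. *If the given loop satisfies (D1) and (D2) and $f$ is a descendant of a variable, then there is no critical vertex.*
3. *If the loop, including $o:=f$, is expansive, then $\partial_p\mathbb E(f_n)$ has a closed form if and only if there is no critical vertex.*
4. *Deciding whether there is a critical vertex is PSPACE-complete. Hardness holds already for deterministic expansive loops.*

*Proof.* *Part 1.* Correctness follows from Lemma 2 and equation (1), and step 2 terminates by Lemma 3. For step 4, we claim that for every generated pair $(r,m)$ with $m\neq1$, the monomial $m$ divides a monomial of some $P_\pi$, where $\pi$ starts in the mode of $r$.

For the initial pairs, take the empty path. Now let $(r',m')$ arise from $(r,m)$ through a step $\tau$. If $\tau$ is a control assignment, then $P_{\tau\pi}=P_\pi$. Otherwise $P_{\tau\pi}$ arises from $P_\pi$ by replacing the assigned variable with the sum of the monomials of the active terms, or with 1 for a draw. The monomial $m'$ divides a monomial obtained from $m$ by the same substitution. Nothing cancels in $P_{\tau\pi}$, so $m'$ divides one of its monomials. This proves the claim.

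All variables of $m$ are large in $r$, so none of them is amplified. Their degrees are therefore bounded, and only finitely many pairs are generated.

*Parts 2 and 3.* Appendix A shows that under (D1) and (D2) no vertex is even amplified. Appendix B shows that in an expansive loop a critical vertex makes $g_n(\theta)$ exceed every exponential bound, whereas a closed form for $\partial_pg_n$ would give such a bound. The other direction of part 3 is part 1.

*Part 4.* Reachability of a mode and largeness of a vertex are reachability questions in graphs whose nodes have polynomial size. Together with Lemma 4, this gives membership in PSPACE.

For hardness, let control variables simulate a deterministic linear bounded automaton on a given input, one move per iteration. On acceptance they set a flag $h$ permanently to 1. Initialize $x:=p$, add $x:=[h=0]x+[h=1]x^2$ to the body, and take $f=x$. This loop is expansive. Its sensitivity is constantly 1 if the automaton never accepts. Otherwise it is eventually $\partial_p\,p^{2^{n-n_0}}$ for some $n_0$, which has no closed form by Lemma 1. By part 3, there is a critical vertex exactly when the automaton accepts. ∎

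Parts 1 and 2 recover the closed forms guaranteed by [1, Theorem 2]. Examples 2 and 3 show that the inclusion is strict.

In Example 4(iii), the criterion is also exact for almost all real values of the symbolic coefficients, whatever their signs and sizes. Almost every real vector is algebraically independent over $\mathbb Q$. Substituting such a vector is a field embedding, so it preserves both C-finiteness and its failure.

The theorem has a consequence for moments as well.

**Corollary 1 (Moments).** *Let a loop satisfy (E1), and let $x$ be a data variable. Then $\mathbb E(x_n^k)$ has a closed form either for all $k\ge1$ or for none. Which case holds can be decided in polynomial space.*

*Proof.* Take a fresh parameter $p$ and $f=p\,x^k$. The resulting loop is expansive, and its sensitivity is $\mathbb E(x_n^k)$. The only term that can be active in the assignment to $o^\bullet$ is $p\,(x^\circ)^k$. So the flow graph does not depend on $k$. If $\pi$ executes this assignment, then $P_\pi$ is the $k$th power of the polynomial obtained for $k=1$. Otherwise $P_\pi$ is $o^\bullet$ or 0. Hence the critical vertices do not depend on $k$, and Theorem 1 applies. ∎

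## 4 Limits of Decidability

The threshold 1 in (E1) cannot be lowered without losing decidability. Let $S\subseteq\mathbb Q$ be a semiring, so that $\mathbb N\subseteq S$. An *$S$-loop* has no draws and no parameters in its control assignments. Each of its coefficients is $[C]\,p$ or $[C]\,r$ with $r\in S$.

**Theorem 2 (Coefficient Dichotomy).** *Given an $S$-loop and a data variable $x$, consider the problem of deciding whether $\partial_p\mathbb E(x_n)$ has a closed form. It is PSPACE-complete if $S\subseteq\{0\}\cup[1,\infty)$, and undecidable otherwise.*

*Proof.* In the first case every $S$-loop is expansive, with $p=2$ in (E1). The hard instances in the proof of Theorem 1 are $\mathbb N$-loops, so that theorem gives PSPACE-completeness. For the second case, Appendix C gives a reduction from the halting problem. ∎

Appendix C also shows that the problem is undecidable for loops that satisfy (E1) alone. In particular, no decidable criterion is exact on all loops of Section 2.1.

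## 5 Related Work

*Sensitivity of Probabilistic Programs.* Relational logics [13] and martingale methods [14] prove bounds on expected sensitivity, while [15] gives exact results for statically bounded loops. The closest work is [1]. We take from it the problem, the notion of $p$-dependence, the idea of discarding $p$-independent contributions, and the differentiation of recurrences. Theorem 1 weakens its hypotheses and adds a converse for expansive loops.

*Recurrences for Moments.* Moment recurrences were introduced in [16] and extended to finite-valued guards in [2]. Equation (1) is a version of them indexed by refined modes. Amrollahi et al. [4] find combinations of defective variables that have closed forms because non-linear terms cancel. Our criterion does not detect cancellation, so the two methods are complementary. The algorithm of [1] can likewise terminate through cancellation on non-expansive loops that our criterion rejects. For the different problem of computing all moment invariants, [5] proves uncomputability for guarded loops and Skolem-hardness for unguarded polynomial loops.

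*Growth Rates and Automata.* Ben-Amram [6] proves that deciding polynomial growth is PSPACE-complete for a language with addition, multiplication and resets. Our modes follow his use of contexts that record which variables are zero. Like him, we search for a witness of growth in polynomial space. The pumping patterns in Lemma 4 are in the tradition of those for ambiguity of automata [10] and growth of register transducers [9]. Linearization by monomials of bounded degree is familiar from copyless cost register automata [7,8]. Here we need a degree bound only at large vertices, and we prove that it is necessary there when the loop is expansive.

## 6 Conclusion

For polynomial loops with finite-valued guards, the absence of critical vertices is a decidable condition that yields closed-form sensitivities and strictly extends the conditions of [1]. For expansive loops it is equivalent to the existence of a closed form. Among $S$-loops, this covers every coefficient semiring for which the question is decidable.

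Loops with continuous uniform or centred normal draws are covered by our sufficient condition but not by its converse. Extending the converse to them remains open, and we have not evaluated Algorithm 1 experimentally.

## A Appendix: Proof of Theorem 1, Part 2

Let $G$ be the set of data variables from which no chain of zero or more links reaches a defective variable. This set is closed under links. Call a term *tame* if it has one of the following forms, where data factors are counted with multiplicity.

- (a) It is untainted and has no $p$-dependent factor.
- (b) All its factors lie in $G$.
- (c) It is untainted, has exactly one $p$-dependent factor, and all its other factors lie in $G$.

By (D2), a factor lies in $G$ whenever its term is tainted or has another $p$-dependent factor. So every term of the given body is tame.

*Claim: Every descendant of a variable is tame.* Here we read the control part of a monomial as its coefficient. A single variable is tame. Forming a moment recurrence repeatedly replaces a factor by a term of its assignment, or replaces a drawn variable by a moment.

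Such replacements preserve forms (a) and (b). In form (c), replacing a $p$-independent factor gives form (c) again. Replacing the $p$-dependent factor gives a tame term multiplied by an untainted term whose factors are $p$-independent and lie in $G$. This product is tame.

The remaining operations drop constants and rewrite control expressions using the control variables they depend on. They never make an untainted coefficient tainted, so they also preserve tameness. This proves the claim.

All terms of the body therefore remain tame after appending $o:=f$. No statement reads $o$, so $o$ is not defective and (D1) still holds.

If $y$ is $p$-independent, induction along paths shows that $y^\bullet$ is never active. If $o$ is $p$-independent, all $P_\pi$ are therefore zero and we are done. Otherwise $o^\bullet$ belongs to
$$V=\{y^\circ:y\in G\}\cup\{y^\bullet:y\text{ is }p\text{-dependent}\}.$$

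*Claim: In the split body, active terms assigned to variables of $V$ have all their factors in $V$.* For $y^\circ$ this holds because $G$ is closed under links. Consider an active term assigned to $y^\bullet$. Its $\bullet$-factors are active, so they come from $p$-dependent variables. By Definition 2, the term is tainted or has at least one $\bullet$-factor. Tameness then puts the variables underlying its $\circ$-factors in $G$. This proves the claim.

Let $U$ be the union of $G$ and the $p$-dependent data variables. No member of $U$ is defective. For $y\in U$, let $h(y)$ be the largest number of non-linear links on a chain from $y$ inside $U$. This number is finite, because a repeated non-linear link would make a member of $U$ defective.

Give $y^\circ$ and $y^\bullet$ the weight $\Delta^{h(y)}$, and give a monomial the sum of the weights of its factors. An active term assigned to a variable of $V$ weighs at most as much as that variable. Indeed, a linear link does not increase $h$, and a non-linear term has at most $\Delta$ factors, each with smaller $h$.

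By backward substitution, if $\pi$ uses only body statements, every monomial of $P_\pi$ has weight, and hence degree, at most $\Delta^{h(o)}$. Each initialization statement is executed at most once and multiplies degrees by at most $\Delta$. So the degrees of all $P_\pi$ are bounded, and no vertex is amplified. ∎

## B Appendix: Proof of Theorem 1, Part 3

Let the loop be expansive, and let $(s,y)$ be critical. By (E1), each $g_n$ is a polynomial in the parameters. Together with Lemma 2, the following two claims show that the sensitivity has no closed form.

*Claim: There is no $C\ge1$ with $g_n(\theta)\le C^{n+1}$ for all $n$.*

Evaluate all parameters at $\theta$. Let $\pi$ be a path from the initial mode to the end of iteration $n$. The final value of $o^\bullet$ is a polynomial $Q_\pi(\xi_1,\xi_2,\dots)$ in the draws along $\pi$, with non-negative coefficients. Moreover,
$$g_n(\theta)=\sum_\pi\Pr(\pi)\,\mathbb E\,Q_\pi(\xi_1,\xi_2,\dots),$$
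and every summand is non-negative because all moments are positive.

By (E1), for each $J\ge2$ there is a $\delta_J\in(0,1]$ such that $\mu_k\ge\delta_JJ^k$ for every draw and all $k\ge0$. Applying this to each monomial and using independence, we get
$$g_n(\theta)\ \ge\ \Pr(\pi)\Big(\prod_i\delta_{J_i}\Big)Q_\pi(J_1,J_2,\dots)\tag{2}$$
for every such path and all numbers $J_i\ge2$.

A *numerical run* is a path from the initial mode in which each draw returns a chosen number $J_i\ge2$. Fix $\rho\in(1,2]$ that is at most every coefficient value of type $\top$. By induction along a numerical run, active variables are at least 1 and variables of type $\top$ are at least $\rho$.

Consequently, values never decrease along an edge of the flow graph. A growing edge either adds another active term or multiplies by a factor of type $\top$. In both cases it increases the value by at least $\rho-1$.

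Fix $J\ge2$. Since $(s,y)$ is large, some numerical run $u$ ends in $s$ with $y\ge J$. To obtain it, either let the relevant draw return $J$ or repeat the relevant cycle often enough. Then follow a walk in the flow graph to $(s,y)$.

Extend $u$ by the path $\pi_k$ of Lemma 4, letting all further draws return 2. All non-zero coefficients and all active values are at least 1. So the final value of $o^\bullet$ is at least $P_{\pi_k}$ evaluated at the values reached by $u$, and this is at least $J^k$.

Let $\varepsilon\in(0,1]$ be the minimum of $\delta_2$ and all step probabilities. Each step of $\pi_k$ costs a factor of at least $\varepsilon$ in (2). Hence
$$g_{n_k}(\theta)\ge\kappa\,\varepsilon^{Lk}J^k\qquad\text{for some }n_k\le|u|+Lk,$$
where $\kappa>0$ does not depend on $k$.

If $g_n(\theta)\le C^{n+1}$ held for all $n$, then letting $k\to\infty$ would give $\varepsilon^LJ\le C^L$. But $\varepsilon$, $L$ and $C$ do not depend on $J$, so this fails for large $J$. This proves the claim.

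*Claim: If $\partial_pg_n$ is C-finite, then $|g_n(\theta)|$ is bounded by an exponential in $n$.*

Let $\mathbf a=(a_1,\dots,a_\ell)$ be the tags, where $\ell=0$ is allowed. Fix all parameters other than $p$ and $\mathbf a$ at their values in $\theta$, and write
$$g_n=\sum_{\alpha\in\mathbb N^\ell}g_{n,\alpha}(p)\,\mathbf a^\alpha .$$
We first show that each $g_{n,\alpha}$ vanishes at one of the points $0,r_{a_1},\dots,r_{a_\ell}$.

Suppose $\alpha_i>0$, and put $p=r_{a_i}$. On every path whose probability remains non-zero, all coefficients that mention $a_i$ vanish. The tag $a_i$ occurs in no probability and no moment. So $g_n$ no longer depends on $a_i$, and $g_{n,\alpha}(r_{a_i})=0$.

For $\alpha=0$, put $p=0$ and $\mathbf a=0$. By (E2), all coefficients of tainted terms vanish on every path whose probability remains non-zero. By Definition 2, each monomial of $Q_\pi$ on such a path then contains a tainted draw. These draws are off at 0, so each monomial has expectation zero. Hence $g_{n,0}(0)=0$.

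Choose $R\ge1$ with $R\ge|r_{a_i}|$ for all $i$ and $R\ge2|\theta_j|$ for all $j$. Lemma 1 gives $|\partial_pg_n|\le C^{n+1}$ on the polydisc of radius $R$. Cauchy's estimate in the variables $\mathbf a$ yields
$$|g'_{n,\alpha}(p)|\le C^{n+1}R^{-|\alpha|}\qquad\text{for }|p|\le R.$$
Integrating from the zero found above gives $|g_{n,\alpha}(p)|\le2R\,C^{n+1}R^{-|\alpha|}$ on the same disc. Therefore
$$|g_n(\theta)|\le2R\,C^{n+1}\sum_{\alpha}2^{-|\alpha|}=2^{\ell+1}R\,C^{n+1}.$$
This proves the claim. ∎

## C Appendix: Undecidability in Theorem 2

It is undecidable whether a deterministic two-counter machine halts when started at instruction 1 with both counters zero [12]. We reduce from this problem, and may assume that instruction 1 is not the halting instruction. Simultaneous assignments below are implemented with temporary variables.

*Simulating the machine.* Take variables $x_1,x_2$, initially $-1$, and a variable $z_i$ for each instruction $i$, initially 1. A *move* $(i,i',\eta,\varphi)$ simultaneously performs
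$$z_i:=\eta\,z_{i'},\qquad z_l:=0\ \ (l\ne i),\qquad \mathbf x:=\varphi(\mathbf x).$$
Instruction $i$ contributes the following moves.

- "Increment counter $j$ and go to $i'$" contributes $(i,i',x_j,\ x_j\mapsto x_j-1)$.
- "If counter $j$ is zero go to $i'$, else decrement it and go to $i''$" contributes $(i,i',1,\ x_j\mapsto0)$, $(i,i'',1,\ x_j\mapsto x_j+1)$ and $(i,i'',-1,\mathrm{id})$.
- "Halt" contributes none.

The loop body chooses one of the $N$ moves uniformly at random.

Write $x^{\underline k}=x(x-1)\cdots(x-k+1)$. We use the standard identities
$$x\,(x-1)^{\underline k}=x^{\underline{k+1}},\qquad 0^{\underline k}=[k=0],\qquad (x+1)^{\underline k}-x^{\underline k}=k\,x^{\underline{k-1}},$$
where the last right-hand side is 0 for $k=0$.

Encode the configuration $(i,k_1,k_2)$ by $B=z_i\,x_1^{\underline{k_1}}x_2^{\underline{k_2}}$. Only moves of instruction $i$ contribute to $\mathbb E(B_{n+1})$. If $i$ is the halting instruction, this expectation is 0. Otherwise the identities give
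$$N\,\mathbb E(B_{n+1})=\beta\,\mathbb E(B'_n),$$
where $B'$ encodes the next configuration. Here $\beta=k_j$ if counter $j$ is decremented, and $\beta=1$ otherwise.

The initial value of $B$ is $\pm k_1!\,k_2!$. Put $u_n=N^n\mathbb E(z_{1,n})$. If the machine halts, $u_n$ is eventually zero. Otherwise $1\le|u_n|\le(n!)^2$ for all $n$, because the counters sum to at most $t$ after $t$ machine steps.

*Rescaling.* For a positive rational $c\ne1$, pass to the variables
$$h=c^n,\qquad X_j=c^nx_j,\qquad Z_i=c^{\binom n2}z_i .$$
Each update of $h$, $X_1$ or $X_2$ now has the form $v:=c(v_1+v_2)$ with $v_1,v_2\in\{0,\pm h,X_1,X_2\}$. The non-zero update of a $Z$-variable has the form $Z_i:=H\,Z_{i'}$ with $H\in\{\pm h,X_1,X_2\}$. We obtain
$$\mathbb E(Z_{1,n})=c^{\binom n2}N^{-n}u_n .$$

If the machine halts, this sequence is eventually zero and hence C-finite. Suppose it does not halt. For $c>1$ the sequence grows superexponentially. For $c<1$ its generating function is entire and is not a polynomial, so it is not rational. In both cases, $\mathbb E(Z_{1,n})$ is C-finite exactly when the machine halts.

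*Case 1: $S$ contains a negative number.* Then $\mathbb Z\subseteq S$. Take $c=2$ and append $x:=p\,Z_1$ to the initialization and the body. This is an $S$-loop with $\partial_p\mathbb E(x_n)=\mathbb E(Z_{1,n})$.

*Case 2: $S$ contains a number in $(0,1)$.* Let $c=a/b\le1/2$ be a power of this number, with positive integers $a,b$. Represent each $v\in\{h,X_1,X_2\}$ by the two variables $v^\pm=b\pm v$, whose initial values lie in $\mathbb N$. With the conventions $0^\pm=b$ and $(-h)^\pm=h^\mp$, the update $v:=c(v_1+v_2)$ becomes
$$v^\pm:=c\,v_1^\pm+c\,v_2^\pm+(b-2a).$$

Replace $Z_i$ by two variables $Z_i^+$ and $Z_i^-$, initially 1 and 0. A reset sets both to 0, and $Z_i:=H\,Z_{i'}$ becomes
$$Z_i^\pm:=H^+Z_{i'}^\pm+H^-Z_{i'}^\mp .$$
All coefficients lie in $S$.

Since $H^+-H^-=2H$, we have $Z_i^+-Z_i^-=2^nZ_i$ after $n$ iterations. Since $H^++H^-=2b$, the sums $Z_i^++Z_i^-$ are updated linearly, with coefficients that depend only on the move. Hence $\sigma_n=\mathbb E(Z_{1,n}^++Z_{1,n}^-)$ is C-finite. Appending $x:=p\,Z_1^+$ gives an $S$-loop with
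$$\partial_p\mathbb E(x_n)=\tfrac12\big(\sigma_n+2^n\,\mathbb E(Z_{1,n})\big).$$
This sequence is C-finite exactly when the machine halts. ∎

*Dropping (E2).* Take $c=2$ and write every variable as a difference $v^+-v^-$ of two $\mathbb N$-valued variables. Collecting the positive and negative terms of each update separately gives updates with coefficients in $\mathbb N$. Append the choice $x:=Z_1^+\,\{p\}\,Z_1^-$. This loop satisfies (E1) at $p=1/2$, and $\partial_p\mathbb E(x_n)=\mathbb E(Z_{1,n})$. So existence of a closed form is undecidable under (E1) alone.
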